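# The Limits of Regulating Error Inequality Without Demographics in Data-Driven Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A firm that buys its own training data has an incentive to serve small groups less accurately. The standard remedies constrain each group's error rate, but regulators often cannot see who belongs to which group. We determine what such a regulator can enforce in a model where the groups share a positive Bayes error. The firm knows the groups, observes its mistakes, and may degrade individual predictions. The regulator sees demographic proxies and a bounded number of predictions per consumer. It may question the firm freely and withhold up to all of its revenue.

First, for homogeneous data costs and a range of error scales in large markets, we characterize the error profiles that can be enforced on a monopolist, up to ties, by the generalized Lorenz order. Next, take two groups with power-law costs, where the minority's data is no cheaper and the minority is at most half of every proxy class. We find the exact error ratio below which every regulation must sacrifice accuracy, and we determine the sacrifice up to constants. Without proxies, this ratio is that of the *unregulated* monopolist. Finally, with power-law costs and two non-colluding firms that know the groups, letting each choose the other's test cases gives exactly equal errors in every equilibrium of a large market.

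## 1 Introduction

Unequal error rates in machine learning can have economic causes. Elzayn and Fish [5] show that a monopolist who pays for data leaves a minority with larger errors, and that competition does not close the gap in the demand models they consider realistic. They conclude that policy may be needed, and they study two regulations: a cap on the ratio of group errors, and a cap on each group's error. Later work studies related mandates in data marketplaces [2] and medical AI [15]. These mandates are stated in terms of group membership, which regulators often do not observe.

There appear to be good ways around this. Disparities can be estimated or bounded from proxies such as surname and location [3, 6]. Repeated observations of each person reveal whether errors are concentrated on some people [21]. A regulator can also ask the firm for group labels and check them against population shares.

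We show that a strategic firm can defeat all of these methods at once, unless the proxies are strong or individual records are long. A firm with unequal errors can add a little noise, adapted to each consumer's history, so that the regulator's entire record is distributed as it would be under a more equal firm. Within the model of Section 2, we obtain three results.

- **A characterization.** For homogeneous costs and a range of error scales, a profile can be enforced on a monopolist, up to ties, exactly when no cheaper profile precedes it in a Lorenz order (Theorem 1).
- **A barrier and its price.** With two groups, power-law costs and weak proxies, regulation cannot beat an explicit error ratio without a large loss of accuracy, which we determine up to constants (Theorems 2 and 4). Without proxies, this is the ratio that [5] derives for linear demand and no regulation.
- **A role for competition.** With power-law costs, a second firm that knows the groups lets the same regulator obtain exact equality in every equilibrium of a large market (Theorem 3).

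The closest earlier work concerns manipulated fairness audits [8, 10, 22]. There the auditor has group labels, and the firm treats the audited sample differently from the population. Our regulator may see every prediction ever made, but it has no labels. Work on fairness without demographics [11] concerns a learner who wants to be fair.

Several ideas we use are borrowed. Hermalin and Katz [12] characterize implementable actions by the absence of a cheaper action with the same observable distribution. Imitation arguments appear in Foster and Young [7], and our construction resembles the way an informed trader hides in the order flow [1]. Our Lorenz test adapts the quotas of Jackson and Sonnenschein [13]. Our duopoly rule draws on learner–auditor games [14], bias bounties [9], and strategically zero-sum games [16].

## 2 Modeling Framework

There are $N\ge3$ consumers and a finite set $\mathcal G$ of groups. Consumer $v$ has a group $g_v$ and a *proxy* $z_v$ from a finite set $\mathcal Z$. The pairs $(z_v,g_v)$ are i.i.d., and every group and every proxy value has positive probability. Write $\mu_g=\Pr[g]$ and $\pi_z(g)=\Pr[g\mid z]$. Having no proxy means $|\mathcal Z|=1$.

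All groups have the same Bayes error $\eta\in(0,1/2)$, so any inequality comes from investment. Before the consumers are drawn, the firm privately chooses excess errors $\epsilon\in(0,\bar\epsilon]^{\mathcal G}$, where $\bar\epsilon=1/2-\eta$, and pays $C(\epsilon)$ for the necessary data. The leading case is the *power-law cost* of [5]:

$$C(\epsilon)=\sum_g\gamma_g\epsilon_g^{-q},\qquad \Gamma=\sum_g\gamma_g .$$

Here $\gamma_g>0$, and $q>0$ is the learning rate, with $q=2$ for agnostic PAC learning. The *error inequality* is $I(\epsilon)=\max_g\epsilon_g/\min_g\epsilon_g$.

The regulator sees the proxies. The firm sees both proxies and groups. A *regulation* is any finite, possibly randomized protocol in which they exchange messages and the regulator adaptively requests predictions, at most $s$ per consumer.

The firm may secretly *spoil* a prediction by replacing it with a coin flip. It therefore chooses, given everything it has seen, an error probability in $[\eta+\epsilon_{g_v},1/2]$ for each prediction. Both parties then see whether the prediction was wrong. (Appendix A.1 treats audits that withhold this from the firm.) The firm's rule for sending messages and spoiling is its *policy*.

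The *transcript* is everything the regulator sees, including its own random choices. The firm's net revenue is an arbitrary function of the transcript with values in $[0,N]$. This covers fines, prizes and liability. It also covers purchases, ratings and word of mouth, provided they depend on groups only through the transcript. We call $\epsilon$ an *optimal choice* if, together with some policy, it maximizes expected revenue minus cost.

The regulator may know every parameter of the model. Unnamed constants depend on these parameters but not on $N$ or $s$, unless we say otherwise. One error scale appears throughout:

$$\psi(N,s)=\max\left\{\frac1s,\ \frac1{\sqrt{s\log N}}\right\}.$$

## 3 Monopoly

We begin by asking which firms can pass for which others. For a positive vector $\epsilon$, define

$$L_z(\epsilon,t)=\sum_g\Pr[z,g]\,\min(\epsilon_g,t).$$

Write $\epsilon\preceq\epsilon^*$ if $L_z(\epsilon,t)\le L_z(\epsilon^*,t)$ for all $z$ and all $t\ge0$. This is the generalized Lorenz order [18] within each proxy class. Lowering errors moves a profile down in this order, and so does making them *more unequal* at a fixed mean. All proofs are in Appendix A.2.

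**Lemma 1 (Imitation).** *Let $\epsilon,\epsilon^*$ be feasible choices with $e^{\lambda}\epsilon\preceq\epsilon^*$ for some $\lambda>0$, and let $\Delta=\max_g\epsilon_g-\min_g\epsilon_g$. For every regulation and every policy at $\epsilon^*$, there is a policy at $\epsilon$ whose transcript is within total variation distance $\delta$ of the original, where*

$$\delta=0\ \text{ if } s\Delta\le\lambda\eta,\qquad \delta=N\exp\left(-\frac{\lambda^2\eta^2}{2s\Delta^2}\right)\ \text{ otherwise.}$$

The firm gives each consumer a fictitious group and tracks what an outsider could infer about her true group. It spoils more often for consumers whose records look good, just enough that the next error has the target probability given the history. The next lemma shows that the Lorenz order is the right one.

**Lemma 2 (Lorenz Test).** *Fix $\epsilon^*$ and $\tau>0$, and let $\delta'=2(|\mathcal G|+1)|\mathcal Z|e^{-2N\tau^2}$. There is a test with $s=1$ that a firm at $\epsilon^*$ can pass with probability at least $1-\delta'$. If $L_z(\epsilon,t)>L_z(\epsilon^*,t)+3\tau$ for some $z,t$, then a firm at $\epsilon$ passes with probability at most $\delta'$ under every policy.*

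Now let the market grow. Let $s=s_N$ and an error scale $u=u_N$ satisfy

$$N^{-1/2}+N^{-1/q}=o(u),\qquad u=o(\psi(N,s)).\tag{1}$$

For fixed $s$ and $q>1$, this includes the scale $u=N^{-1/(q+1)}$ of the monopolist in [5]. Call a positive vector $x^*$ *enforceable* if there are regulations with optimal choices $\epsilon_N$ such that $\epsilon_N/u\to x^*$.

**Theorem 1 (Enforceable Errors).** *Let $C$ be positive, continuous and homogeneous of degree $-q$ on $(0,\infty)^{\mathcal G}$. Suppose it tends to infinity along every bounded sequence in which some coordinate tends to zero, and assume (1). If $x^*$ is enforceable, then it solves*

$$\min\{C(x):x\preceq x^*\}.\tag{2}$$

*Conversely, if $x^*$ is the unique solution of (2), there are regulations using one prediction per consumer under which every sequence of optimal choices satisfies $\epsilon_N/u\to x^*$.*

The cost need not be separable or convex, so data may transfer between groups.

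Consider equal errors, $x^*=\mathbf 1$. By Jensen's inequality, $x\preceq\mathbf 1$ exactly when $\pi_z\cdot x\le1$ for all $z$. Power-law costs are strictly convex, so the Karush–Kuhn–Tucker conditions for (2) show that *equality is enforceable if and only if $\gamma/\Gamma$ lies in the convex hull of the vectors $\pi_z$.*

Deng et al. [4] meet a convex hull condition of this kind when selecting a balanced sample by proxy. Theorem 1 shows that no protocol enforces equality in more cases than such selection does. By contrast, *estimating* the errors of a firm that never spoils requires only that the $\pi_z$ span $\mathbb R^{\mathcal G}$. With two groups and equal costs, any informative proxy can measure the disparity. Removing it requires a proxy class that is at least half minority.

When no class has a larger minority share than that, we can say exactly how much inequality remains. Suppose there are two groups with power-law costs, and

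$$\gamma_A\le\gamma_B,\qquad \pi:=\max_z\pi_z(B)\le\tfrac12 .\tag{3}$$

Define

$$\rho^*=\left(\frac{(1-\pi)\gamma_B}{\pi\gamma_A}\right)^{\frac1{q+1}}.$$

**Theorem 2 (Monopoly Inequality Under Any Regulation).** *Assume (3). For every $1\le\rho<\rho^*$ there is $c>0$ such that, for all $N$, all $s$ and every regulation, each optimal choice satisfies*

$$I(\epsilon)>\rho\qquad\text{or}\qquad\max_g\epsilon_g\ge c\,\psi(N,s).$$

*For large $N$, a regulation with $s=1$ attains $I(\epsilon)=\rho^*$ with errors $\Theta(N^{-1/(q+1)})$.*

Without proxies, $\rho^*=(\mu_A\gamma_B/\mu_B\gamma_A)^{1/(q+1)}$. This is the unregulated ratio in [5, Theorem 1] for groups that respond equally to errors. For fixed $s$, improving on it by any fixed amount keeps the larger excess error bounded away from zero, however large the market becomes.

## 4 Competition

Now suppose there are two firms, both of which know the groups. Firm $i$ has power-law costs with coefficients $\gamma_{gi}$ summing to $\Gamma_i$. The firms choose their errors simultaneously and privately.

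Under *cross-examination*, each firm starts with revenue $N/2$ and names one consumer. Its rival makes one prediction for that consumer, and pays the naming firm $N/2$ if the prediction is wrong. This rule uses no proxy and no knowledge of $\eta$, $q$, the costs or the groups.

A *coarse correlated equilibrium* is a distribution over strategy profiles from which neither firm gains by switching to a fixed strategy. Every pure or mixed Nash equilibrium is one.

**Theorem 3 (Equality Under Cross-Examination).** *Take any number of groups, power-law costs, and $N$ sufficiently large. Cross-examination has a Nash equilibrium, and in every coarse correlated equilibrium, almost surely,*

$$\epsilon_{gi}=\left(\frac{2q\Gamma_i}{N}\right)^{\frac1{q+1}}\quad\text{for every group } g \text{ and firm } i.$$

*A variant that uses the model's parameters, and at most one prediction per firm and consumer, also has a Nash equilibrium. In each of its coarse correlated equilibria, each firm almost surely gives all groups the same excess error, of size $O(N^{-1/q}+N^{-1/2})$.*

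For $q\ge2$, the variant attains the smallest order of error that total revenue could pay for.

The monopolist also knows the groups, but it has no reason to point to the consumers it serves worst. A rival is paid to do so. Merely having rivals is not enough. Rivals who choose equal errors and whose policies ignore groups can be absorbed into the regulation, and Theorem 2 then applies to the remaining firm's best responses.

## 5 Regulation

A regulator with no rival to call on can instead follow each consumer for longer. Let $E_\rho(N,s)$ be the infimum of $\max_g\epsilon_g$ over all regulations of a monopolist and all their optimal choices with $I(\epsilon)\le\rho$.

**Theorem 4 (Price of Fairness Without Demographics).** *Assume (3), and fix $1<\rho<\rho^*$. Then, uniformly in $N$ and $s$, with constants that may depend on $\rho$,*

$$E_\rho(N,s)=\Theta\left(N^{-1/q}+\frac1s+\frac1{\sqrt{s\log N}}\right).$$

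*The upper bound is attained at every optimal choice of a regulation that uses neither messages nor proxies.*

The regulation is simple: each consumer who suffers too many errors puts the firm's revenue at risk. The rate is the same for every fixed $\rho$ in $(1,\rho^*)$. Thus a slight improvement on $\rho^*$ is as hard, up to constants, as near equality. For $q=2$, achieving either at the monopolist's error scale $N^{-1/3}$ requires individual records of length at least of order $N^{2/3}/\log N$. Cross-examination achieves equality at that scale with two predictions in total.

## 6 Discussion

Whether a mandate on group errors can be enforced depends on what the regulator knows. Under our assumptions, weak proxies, short repeated measurements and the firm's own reports can all appear to confirm that errors are equal when they are not. Strong proxies, long individual records, or an informed rival can restore enforcement. This gives competition a use even where it fails to reduce inequality through demand.

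The assumptions matter. We use a common positive Bayes error, and the regulator cannot inspect the firm's data or model. Inequality refers to the errors the firm purchases, so we do not count spoiling the majority's predictions as fairness. Theorem 3 needs a rival that knows the groups and does not collude. Unequal Bayes errors, collusion, and ties in (2) remain open.

## A Appendix

### A.1 An Additional Model of Regulation

Lemma 1 uses the firm's knowledge of its past mistakes. Call a regulation *sealed* if the firm must fix all its messages and error probabilities before any outcome is revealed. Sealing helps, but for a small minority it helps only in very large markets.

Take two groups, power-law costs and no proxy, with $\gamma_A\le\gamma_B$ and $\mu_B<1/2$. Let $w_g=\gamma_g/\Gamma$, and let $k\ge2$ be the least integer with $w_B^k\le\mu_B$. Here $s$ is fixed, and constants may depend on it.

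**Theorem 5 (Sealed Audits).**

*(a) There are $\chi,c>0$ with the following property. If $I(\epsilon^*)\le1+\chi$ and $u=\min_g\epsilon^*_g\le c$, then some $\epsilon$ with $I(\epsilon)>1+\chi$ and $C(\epsilon)\le(1-c)C(\epsilon^*)$ can reproduce the transcript of any policy at $\epsilon^*$ under any sealed regulation. The reproduction is exact if $s<k$, and is within total variation $O(\sqrt N\,u^k)$ otherwise.*

*(b) Let $s\ge k$. For every $\chi>0$ there is $D$ such that, if $u\le\bar\epsilon$ and $N\ge D(u^{-2k}+u^{-q})$, some sealed regulation has $|\epsilon_g/u-1|\le\chi$ for both groups at every optimal choice.*

With equal costs and a 5% minority, $k=5$. Detecting the imitation with constant probability then takes at least five predictions per person and $\Omega(u^{-10})$ people.

### A.2 Deferred Proofs

We use standard concentration inequalities, Pinsker's inequality, and two cited facts.

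- **Strassen's theorem** [20; 17, Section 4.A]. If $U,V$ are bounded and $\mathbb E\min(U,t)\le\mathbb E\min(V,t)$ for all $t$, then they can be coupled so that $\mathbb E[U\mid V]\le V$.
- **Slud's inequality** [19]. If $\ell$ is an integer with $mp\le\ell\le m(1-p)$, then $\Pr[\mathrm{Bin}(m,p)\ge\ell]\ge1-\Phi\big((\ell-mp)/\sqrt{mp(1-p)}\big)$, where $\Phi$ is the standard normal distribution function.

*Proof of Lemma 1.* By Strassen's theorem, for each $z$ there is a pair of random groups $(g,h)$, each with law $\pi_z$, such that

$$\mathbb E[\epsilon_g\mid h]\le e^{-\lambda}\epsilon^*_h.\tag{4}$$

To obtain it, couple the values $e^\lambda\epsilon_g$ and $\epsilon_h^*$, and then draw each group independently given its value.

The firm draws a fictitious group $h_v$ for each consumer from this coupling, given $(z_v,g_v)$. The pairs $(z_v,h_v)$ have the law of a real population. The firm runs the target policy on this fictitious population and sends the messages it prescribes.

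For each $v$, the firm keeps a distribution $\omega_v$ on $\mathcal G$, initially the law of $g_v$ given $(z_v,h_v)$. Put $Y_v=\sum_g\omega_v(g)\epsilon_g$. Suppose a prediction for $v$ is requested, and the target policy prescribes error probability $p^*\in[\eta+\epsilon^*_{h_v},1/2]$.

If $Y_v>\epsilon^*_{h_v}$, the imitation *fails*, and the firm continues arbitrarily. Otherwise there is $\sigma\in[0,1]$ with $(1-\sigma)(\eta+Y_v)+\sigma/2=p^*$. The firm spoils with probability $\sigma$, so a consumer of true group $g$ has error probability

$$p_g=(1-\sigma)(\eta+\epsilon_g)+\sigma/2 .$$

After seeing the outcome, the firm updates $\omega_v$ by Bayes' rule using the $p_g$.

Let the *view* consist of the proxies, the fictitious groups, the random seeds of the regulator and the target policy, and the public history. Until failure, the true groups are independent given the view, with laws $\omega_v$. This holds initially. It is preserved because messages, requests and $\sigma$ are functions of the view, while the likelihood of an outcome for $v$ involves no true group except $g_v$.

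The probability of an error given the view is therefore $\sum_g\omega_v(g)p_g=p^*$. So the view has the same transition probabilities as the target process until failure. The two processes can be coupled to agree until then, and the total variation distance is at most the probability of failure.

To bound this probability, let $\tilde p=\sum_g\omega_v(g)\epsilon_gp_g/Y_v$. An update multiplies $Y_v$ by $1+\xi$, where

$$\xi=\frac{\tilde p-p^*}{p^*}\ \text{ after an error},\qquad \xi=-\frac{\tilde p-p^*}{1-p^*}\ \text{ otherwise}.$$

Given the view, $\xi$ has mean zero. Both $\tilde p$ and $p^*$ are averages of the $p_g$, so $|\tilde p-p^*|\le\Delta$. Also $p^*\ge\eta$ and $1-p^*\ge\eta$. Hence $|\xi|\le\Delta/\eta$.

By (4), failure at $v$ requires $Y_v$ to have grown by a factor greater than $e^\lambda$. Since $1+\xi\le e^\xi$, a partial sum of $v$'s at most $s$ increments must then exceed $\lambda$. This is impossible if $s\Delta\le\lambda\eta$. In general, the maximal Azuma–Hoeffding inequality bounds its probability by $\exp(-\lambda^2\eta^2/(2s\Delta^2))$. A union bound over consumers finishes the proof. □

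*Proof of Lemma 2.* The firm announces a group $h_v$ for every consumer. The regulator then requests one prediction each. Let $X_v$ indicate an error, and set

$$S_z(t)=\frac1N\sum_{v:z_v=z}\Big[(X_v-\eta)\mathbf 1\{\epsilon^*_{h_v}\le t\}+t\,\mathbf 1\{\epsilon^*_{h_v}>t\}\Big].$$

The firm passes if $S_z(t)\le L_z(\epsilon^*,t)+\tau$ for all $z$ and all $t\in[0,1/2]$. Each consumer's contribution to the sum lies in $[-\eta,1-\eta]$.

Suppose a firm at $\epsilon^*$ reports truthfully and never spoils. Then $S_z(t)$ is an average of $N$ i.i.d. terms with mean $L_z(\epsilon^*,t)$. The difference $S_z(t)-L_z(\epsilon^*,t)$ is affine on each of at most $|\mathcal G|+1$ intervals. Applying Hoeffding's inequality to its limiting values at the two ends of each interval bounds the probability of not passing by $\delta'$.

Now suppose $L_z(\epsilon,t)>L_z(\epsilon^*,t)+3\tau$. We may take $t\le1/2$, since both sides are constant beyond that. Under any policy, the contribution of $v$ has conditional mean at least $\mathbf 1\{z_v=z\}\min(\epsilon_{g_v},t)$, given the population, the announcements and the earlier outcomes.

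The average of these lower bounds is at least $L_z(\epsilon,t)-\tau$, except with probability $e^{-2N\tau^2}$. By Azuma–Hoeffding, $S_z(t)$ is at least that average minus $\tau$, except with the same probability. When both events hold, the firm does not pass. □

*Proof of Theorem 1.* Let $\epsilon_N$ be optimal choices with $\epsilon_N/u\to x^*$. Suppose $x\preceq x^*$ and $C(x)<C(x^*)$. Choose $\lambda>0$ with $e^{2q\lambda}C(x)<C(x^*)$, and put $\epsilon=e^{-2\lambda}ux$. Since $u\to0$, this is feasible for large $N$, and

$$e^\lambda\epsilon\preceq e^{-\lambda}ux^*\preceq\epsilon_N .$$

We have $\Delta=O(u)=o(\psi)$, so Lemma 1 gives $N\delta\to0$. Switching to $\epsilon$ and imitating therefore loses $o(1)$ in revenue. It saves

$$u^{-q}\big(C(x^*)-e^{2q\lambda}C(x)+o(1)\big)\to\infty$$

in cost, contradicting optimality.

For the converse, choose $\tau=o(u)$ with $N\tau^2\to\infty$. Apply Lemma 2 to $\epsilon^*=ux^*$, so that $\delta'\to0$. Pay $P=2C(ux^*)$ for passing and nothing otherwise. By (1), $P\le N$ for large $N$.

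The choice $ux^*$ earns at least $P(1/2-\delta')$. So any optimal $\epsilon_N$ costs at most $P(1/2+\delta')$ and, for large $N$, passes with probability greater than $\delta'$. For $x_N=\epsilon_N/u$, homogeneity and Lemma 2 give

$$C(x_N)\le(1+2\delta')C(x^*),\qquad L_z(x_N,t)\le L_z(x^*,t)+3\tau/u\quad\text{for all }z,t .$$

Taking $t$ large shows that $x_N$ is bounded. The cost bound keeps its coordinates away from zero. Every limit point $x$ satisfies $x\preceq x^*$ and $C(x)\le C(x^*)$, and so equals $x^*$. □

*Proof of Theorem 2.* Let $\epsilon^*$ be optimal, with smaller coordinate $a$ and larger coordinate $b\le\rho a$. Let $\epsilon^\circ$ give $a$ to group $A$ and $b$ to group $B$. By (3), $\epsilon^\circ\preceq\epsilon^*$ and $C(\epsilon^\circ)\le C(\epsilon^*)$.

Let $y$ minimize $C$ subject to

$$(1-\pi)y_A+\pi y_B=(1-\pi)a+\pi b .$$

The minimizer is unique and has $y_B/y_A=\rho^*$. Hence $y_A<a\le b<y_B\le\rho^*b$.

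We claim that $y\preceq\epsilon^\circ$. The functions $L_z(y,\cdot)$ and $L_z(\epsilon^\circ,\cdot)$ agree on $[0,y_A]$. For $t\ge y_B$, they equal $\Pr[z]$ times the respective $\pi_z$-means. Because $\pi_z(B)\le\pi$, the mean of $y$ is no larger than that of $\epsilon^\circ$. On $[y_A,y_B]$ the first function is affine and the second is concave, so the inequality holds there too.

The ratio $C(y)/C(\epsilon^\circ)$ is a continuous function of $b/a\in[1,\rho]$, and it is always below one. It is therefore at most $e^{-2q\lambda}$ for a constant $\lambda>0$. Put $\epsilon=e^{-\lambda}y$. Then $e^\lambda\epsilon\preceq\epsilon^*$, and

$$C(\epsilon^*)-C(\epsilon)\ge(1-e^{-q\lambda})C(\epsilon^*)\ge(1-e^{-q\lambda})\Gamma.\tag{5}$$

Suppose $b<c\psi$ for a small constant $c$. Then $\epsilon$ is feasible, and $\Delta\le\rho^*c\psi$. If $\psi=1/s$, Lemma 1 applies with $\delta=0$. Otherwise, imitation loses revenue at most

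$$N\delta\le N^{\,2-\lambda^2\eta^2/(2(\rho^*c)^2)} .$$

For small enough $c$, this is less than the saving (5) for every $N\ge3$. Either case contradicts optimality.

To attain $\rho^*$, fix $z$ with $\pi_z(B)=\pi$. Request one prediction for consumer 1. Pay $N$ if $z_1=z$ and the prediction is correct, and pay nothing otherwise. Spoiling cannot help, and expected revenue is linear in $\epsilon$. For large $N$, the optimum is $\epsilon_g=(q\gamma_g/(N\Pr[z,g]))^{1/(q+1)}$, whose ratio is $\rho^*$. □

*Proof of Theorem 3.* We treat both rules together. Each firm names $m$ distinct consumers, and its rival makes one prediction for each. If firm $i$ makes $X_i$ errors and its rival $j$ makes $X_j$, then firm $i$ receives

$$N/2+P\big(\phi(X_i)-\phi(X_j)\big).$$

Here $0<P\le N/2$, the function $\phi$ is nonincreasing with values in $[0,1]$, and $m\le N\min_g\mu_g/2$. Define

$$G(x)=\mathbb E\,\phi(\mathrm{Bin}(m,\eta+x)),\qquad U_i(x)=PG(x)-\Gamma_ix^{-q},\qquad w_{gi}=\gamma_{gi}/\Gamma_i .$$

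Suppose for now that each $U_i$ has a unique maximizer $u_i$ on $(0,\bar\epsilon]$.

For large $N$, firm $i$ can name $m$ members of a single group so that group $g$ is chosen with probability exactly $w_{gj}$. Indeed, the event that some group has fewer than $m$ members has probability below $\min_gw_{gj}$. On that event the firm uses a largest group. On the complement, it randomizes to make up the required totals.

Let $\mathcal S_i$ be the strategy that names consumers in this way, chooses error $u_i$ for all groups, and never spoils. Under $\mathcal S_i$, firm $i$ has $\mathbb E\phi(X_i)=G(u_i)$, whoever its rival names. Given the named group $g$, the rival's error count stochastically dominates $\mathrm{Bin}(m,\eta+\epsilon_{gj})$. Therefore, for each choice $\epsilon_j$,

$$P\,\mathbb E\phi(X_j)\le P\sum_gw_{gj}G(\epsilon_{gj})=\sum_gw_{gj}U_j(\epsilon_{gj})+C_j(\epsilon_j).\tag{6}$$

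Against $\mathcal S_i$, firm $j$ can thus earn at most $N/2-PG(u_i)+U_j(u_j)$, and $\mathcal S_j$ earns this. So $(\mathcal S_1,\mathcal S_2)$ is a Nash equilibrium.

Now take any coarse correlated equilibrium. By (6), deviating to $\mathcal S_i$ earns at least

$$N/2+U_i(u_i)-\mathbb E\sum_gw_{gj}U_j(\epsilon_{gj})-\mathbb E\,C_j(\epsilon_j).$$

The two equilibrium profits sum to $N-\mathbb EC_1-\mathbb EC_2$. Adding the two no-deviation inequalities gives

$$\sum_i\mathbb E\sum_gw_{gi}\big(U_i(u_i)-U_i(\epsilon_{gi})\big)\le0 .$$

Every term is nonnegative, so $\epsilon_{gi}=u_i$ almost surely.

Cross-examination is the case $m=1$, $P=N/2$, $\phi(X)=1-X$. Then $U_i$ is strictly concave, with maximizer $(2q\Gamma_i/N)^{1/(q+1)}$ for large $N$.

For the variant, take $m=\lfloor N\min_g\mu_g/2\rfloor$, $u=D(N^{-1/q}+N^{-1/2})$, and $\phi(X)=\mathbf 1\{X\le m(\eta+2u)\}$. For a large constant $D$, we have $\Gamma_iu^{-q}<N/8$, and Hoeffding's inequality gives $G(u)\ge3/4$ and $G(x)\le1/4$ for $x\ge3u$. So for every $P\in[N/4,N/2]$, all maximizers of $U_i$ are below $3u$.

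It remains to ensure uniqueness. The value $\max_xU_i(x)$ is convex in $P$, so we can choose $P$ in this interval at which it is differentiable for both firms. Each maximizer $x$ gives a subgradient $G(x)$. All maximizers of $U_i$ thus have the same $G(x)$, hence the same cost, and so coincide. □

*Proof of Theorem 4.* Let $a\le b$ be the coordinates of an optimal choice. Comparing it with $(\bar\epsilon,\bar\epsilon)$ gives $\Gamma b^{-q}\le N+\Gamma\bar\epsilon^{-q}$, so $b=\Omega(N^{-1/q})$. Theorem 2 supplies the rest of the lower bound.

For the upper bound, choose large constants $D,D_1,D_2$ in that order, and then a small constant $u_0$. Put $u=D_2\max\{N^{-1/q},\psi\}$. If $u>u_0$, constant revenue suffices, since the firm then chooses $(\bar\epsilon,\bar\epsilon)$. So assume $u\le u_0$, which forces $N$ to be large. Define

$$m=\left\lceil D_1\max\left\{\frac1u,\frac1{u^2\log N}\right\}\right\rceil,\qquad \ell=\left\lceil m(\eta+2u)+\frac Du\right\rceil+1,$$

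and let $T(p)=\Pr[\mathrm{Bin}(m,p)\ge\ell]$. Taking $D_2\ge D_1$ ensures $m\le s$.

We need two properties of $T$. First, let $p=\eta+u$. Then $0\le\ell-mp\le mu+2D/u$, so $\ell/m\le\eta+2u+2D/D_1\le1/2$. Since $D_1/\log N\le mu^2\le D_1+1$,

$$\frac{(\ell-mp)^2}{mp(1-p)}\le\frac4\eta\left(D_1+1+\frac{4D^2\log N}{D_1}\right)\le\log N .$$

Slud's inequality gives $T(\eta+u)\ge1-\Phi(\sqrt{\log N})\ge1/N$.

Second, $T'(p)$ is proportional to $p^{\ell-1}(1-p)^{m-\ell}$. Therefore

$$(\log T')'(p)=\frac{\ell-1-(m-1)p}{p(1-p)}\ge\frac Du\qquad\text{for }0<p\le\eta+2u.\tag{7}$$

Thus $T'(p+u)\ge e^DT'(p)$ for $0<p\le\eta+u$. Integrating gives $T(\eta+2u)\ge e^DT(\eta+u)$.

Let $W=\Gamma u^{-q}\le N/4$ and $\beta=W/(N^2T(\eta+u))\le1$. The regulator requests $m$ predictions per consumer. Each consumer with at least $\ell$ errors independently triggers forfeiture with probability $\beta$. The firm receives $N$ if nobody triggers forfeiture, and zero otherwise. Extra errors never help, so the firm's best profit at $\epsilon$ is

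$$N\Big(1-\beta\sum_g\mu_gT(\eta+\epsilon_g)\Big)^N-C(\epsilon).$$

The choice $(u,u)$ earns at least $N-2W$. An optimal choice therefore costs at most $2W$, which gives $b\ge2^{-1/q}u$. Take $e^D\mu_B\ge4$, and recall that $\mu_B\le\mu_A$. If $b\ge2u$, revenue would be at most $Ne^{-4W/N}\le N-2W$, and profit would be strictly smaller. Hence $b<2u$.

The optimum is thus interior. Its first-order conditions say that $\mu_gT'(\eta+\epsilon_g)\epsilon_g^{q+1}/\gamma_g$ is the same for both groups. With $r=\mu_A\gamma_B/(\mu_B\gamma_A)\ge1$, inequality (7) yields

$$e^{D(b-a)/u}\le\frac{T'(\eta+b)}{T'(\eta+a)}\le r .$$

So $1-a/b\le2^{1/q}(\log r)/D$, and for large $D$ we obtain $b/a\le\rho$. □

*Proof of Theorem 5.* (a) Let $\theta=\mu_B^{1/(k-1)}$. By the choice of $k$, $\theta<w_B$. Let $\epsilon$ minimize $C$ subject to $(1-\theta)\epsilon_A+\theta\epsilon_B=u$. Then $\epsilon_B/\epsilon_A$ is a constant greater than one, and $C(\epsilon)/(\Gamma u^{-q})$ is a constant less than one. Since $C(\epsilon^*)\ge(1+\chi)^{-q}\Gamma u^{-q}$, feasibility and the claims on cost and inequality hold for small $\chi$ and $c$.

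We first imitate the unspoiled choice $(u,u)$. Let $\sigma=(\epsilon_B-\epsilon_A)/(\bar\epsilon-\epsilon_A)=O(u)$. Spoiling group $A$ independently at rate $\sigma$ gives error probability $\eta+\epsilon_B$. Spoiling it at rate $\theta\sigma$ gives $\eta+u$. For $S\subseteq\{1,\dots,s\}$, put

$$\nu_\sigma(S)=\sigma^{|S|}(1-\sigma)^{s-|S|},\qquad \nu=\frac{\nu_{\theta\sigma}-\mu_B\nu_\sigma}{\mu_A}.$$

The signed measure $\nu$ has total mass one. It is nonnegative on sets with $|S|<k$, because there $\theta^{|S|}\ge\mu_B$ and $1-\theta\sigma\ge1-\sigma$.

If $s<k$, then $\nu$ is a probability distribution. For each consumer in $A$, the firm spoils the predictions in an independent set $S\sim\nu$. It leaves group $B$ alone. As $\mu_A\nu+\mu_B\nu_\sigma=\nu_{\theta\sigma}$, each record consists of $s$ independent errors of probability $\eta+u$. Records are independent across consumers.

If $s\ge k$, move the mass of all sets with $|S|\ge k$ to the empty set. This changes $\nu$ by $O(u^k)$. Since $\nu(\emptyset)\ge(1-\sigma)^s$, the result is a probability distribution for small $u$. The probability of each possible record now differs by $O(u^k)$ from its target, which is at least $\eta^s$. The $\chi^2$-divergence per consumer, and hence the Kullback–Leibler divergence, is $O(u^{2k})$. Pinsker's inequality gives total variation $O(\sqrt N\,u^k)$ for the whole array.

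To imitate a policy at $\epsilon^*$, run it on an independently drawn fictitious population. It prescribes error probabilities of at least $\eta+u$. Apply a second, independent round of spoiling, at the rates that would raise $\eta+u$ to those values. This is a random post-processing of the array, so it does not increase the distance.

(b) Fix $\kappa\in(0,1/4)$ and put $\tau=\kappa u^k$. Request $k$ predictions per consumer, with error indicators $X_{vj}$. For nonempty $S\subseteq\{1,\dots,k\}$, let

$$M_S=\frac1N\sum_v\prod_{j\in S}(X_{vj}-\eta-u).$$

Pay $P=2\Gamma u^{-q}\le N$ if all $|M_S|\le\tau$, and pay nothing otherwise.

Given the groups and the firm's chosen probabilities $p_{vj}$, the outcomes are independent. Let $\bar M_S$ be the conditional mean of $M_S$, with $\bar M_\emptyset=1$. For $D$ large in terms of $\kappa$, the following event has probability at least $1-\kappa$ under every policy: all $|M_S-\bar M_S|\le\tau$, and each group has at least $(1-\kappa)\mu_gN$ members.

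The unspoiled choice $(u,u)$ therefore earns at least $P(1/2-\kappa)$. So an optimal choice $\epsilon=ux$ satisfies

$$\sum_gw_gx_g^{-q}\le1+2\kappa,\tag{8}$$

and it passes with probability greater than $\kappa$. Hence some realization has both the stated group sizes and $|\bar M_S|\le2\tau$ for all nonempty $S$.

Label the groups $g,g'$ so that $x_g\le x_{g'}$. From $\bar M_{\{1\}}\ge\epsilon_g-u$ we get $x_g\le1+2\kappa$. Moreover,

$$(1-\kappa)\mu_{g'}(\epsilon_{g'}-\epsilon_g)^k\le\frac1N\sum_v\prod_{j=1}^k(p_{vj}-\eta-\epsilon_g)=\sum_S(u-\epsilon_g)^{k-|S|}\bar M_S\le|u-\epsilon_g|^k+2^{k+1}\tau .$$

We have $w_{g'}^k\le\mu_{g'}$. For $g'=B$ this is the definition of $k$, and for $g'=A$ it follows from $w_A\le1/2\le\mu_A$. Dividing by $u^k$ and taking $k$th roots gives $w_{g'}(x_{g'}-x_g)\le1-x_g+o(1)$, uniformly as $\kappa\to0$. That is, $w_Ax_A+w_Bx_B\le1+o(1)$. Combining this with (8),

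$$\sum_{h\in\{A,B\}}w_h\big(x_h^{-q}-1+q(x_h-1)\big)\le o(1).$$

The function $x^{-q}-1+q(x-1)$ is strictly convex, with minimum zero at $x=1$. Both coordinates therefore tend to one uniformly as $\kappa\to0$, and a small enough $\kappa$ proves the claim. □
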